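\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Random-Length DKW Inequality with Sharp Constants\\ for Dependent Tokens and Informative Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-based hallucination detectors compare a new generation with a reference distribution, which is estimated by pooling the tokens of $L$ calibration generations. Villani et al.\ justify this step with a random-length Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, assuming that token entropies are i.i.d.\ given the length. We remove this assumption. For every law of sequences of length $T\le M$, we prove that the pooled empirical distribution function has uniform error at least $\epsilon$ with probability at most
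\[
(2+\eta)\exp\left(-\frac{2L\,\E[T]\,\epsilon^2}{D+(\frac43+\eta)M\epsilon}\right).
\]
The design effect $D\le M$ involves second moments only. One can take $D=1$ for pairwise independent tokens and for i.i.d.\ tokens stopped adaptively. The quantity $\eta$ is bounded by an absolute constant and tends to zero with $M\epsilon/D$, uniformly in $L$ and in the law. None of the three constants $2$, $2$ and $4/3$ can be improved. When the length is uninformative, $4/3$ becomes $2/3$, which is again optimal.
\end{abstract}

\section{Introduction}

A language model reveals its uncertainty at each step of a generation, and this signal can be used to detect hallucinations. The Calibrated Entropy Score (CES) of Villani et al.\ \cite{villani} does so by locating the entropies of a new answer within a reference cumulative distribution function (CDF). The reference is learned from faithful answers of varying lengths. Its accuracy is controlled by the random-length DKW inequality \cite[Theorem 1]{villani}.

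That inequality requires the entropies of a generation to be i.i.d.\ given its length, with a law that does not depend on the length. This excludes three features of autoregressive generation. Nearby tokens are dependent, the law of a token changes with its position, and the model decides when to stop from what it has already written. Villani et al.\ list the assumption among their limitations. It cannot simply be deleted: we show that their bound fails even for pairwise independent tokens.

We find the inequality that replaces it for an arbitrary law. Dependence enters through one covariance parameter, and the sharp constants of Massart \cite{massart} survive in the limit of small $\epsilon$.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{Calibration without independent tokens.} Theorem~\ref{thm:main} is a finite-sample DKW inequality for the pooled CDF. It holds for every $L$, every $\epsilon$ and every joint law of the tokens and the length.
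\item \textbf{Three optimal constants.} Theorem~\ref{thm:sharp} shows that the prefactor, the leading exponent and the second-order term are all sharp. A length that carries information about the tokens exactly doubles the worst-case second-order constant.
\item \textbf{Sample complexity.} As $\epsilon\to0$, it suffices to have $(1+o(1))D\log(2/\alpha)/(2\epsilon^2)$ tokens in expectation for accuracy $\epsilon$ and confidence $1-\alpha$ (Corollary~\ref{cor:ces}).
\end{itemize}

\section{Background}

\textbf{Notation.} We identify a distribution with its CDF and write $Ff=\int f\,dF$ and $d_{KS}(F,G)=\sup_x|F(x)-G(x)|$. Test functions are bounded and measurable. The symbol $\preceq$ is the positive semidefinite order. The letter $C$ denotes positive absolute constants that may change from line to line.

\textbf{Entropy sequences.} A faithful generation yields a random sequence $\bm X=(X_1,\dots,X_T)$ of real numbers, its token entropies, with $1\le T\le M$. Put $\tau=\E T$. From i.i.d.\ copies $\bm X_1,\dots,\bm X_L$ with lengths $T_i$, the calibration step of \cite{villani} computes
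\[
\widehat F_0(x)=\frac1N\sum_{i=1}^L\sum_{k=1}^{T_i}\bm 1\{X_{i,k}\le x\},\qquad N=\sum_{i=1}^LT_i .
\]

\textbf{The known guarantee.} If the tokens are i.i.d.\ with law $F_0$ given $T$, then \cite[Theorem 1]{villani} gives
\begin{equation}\label{eq:old}
\P\bigl(d_{KS}(\widehat F_0,F_0)\ge\epsilon\bigr)\le2\bigl(\E e^{-2T\epsilon^2}\bigr)^L\le 2e^{-2L\epsilon^2}.
\end{equation}
The proof conditions on the lengths and applies the classical inequality \cite{dkw,massart}. For small $\epsilon$, the first bound is $2\exp(-(2-o(1))L\tau\epsilon^2)$.

\section{Methodology}

We first define the target and the dependence parameter for an arbitrary law of $\bm X$, and then state the guarantees.

\textbf{Pooled reference distribution.} By the law of large numbers, $\widehat F_0$ converges to
\[
F_0(x)=\frac1\tau\,\E\sum_{k=1}^T\bm 1\{X_k\le x\}.
\]
We take this as the definition of $F_0$. It agrees with the $F_0$ of \eqref{eq:old} under the assumption made there. We call the length \emph{uninformative} if $\E[\sum_{k\le T}f(X_k)\mid T]=T\,F_0f$ for all $f$.

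\textbf{Measuring dependence.} We use a uniform version of the design effect of survey sampling \cite{kish}.

\begin{definition}[Design effect]
A number $D\in(0,M]$ is a \textbf{design effect} for $\bm X$ if, for all $f$,
\[
\E\Bigl(\sum_{k=1}^T\bigl(f(X_k)-F_0f\bigr)\Bigr)^2\le D\,\tau\Var_{F_0}(f).
\]
\end{definition}

\begin{proposition}[Values of the design effect]\label{prop:D}
\leavevmode
\begin{enumerate}
\item[(a)] Every law admits $D=M$. If the length is uninformative, it admits $D=\E[T^2]/\tau$.
\item[(b)] Suppose that, given $T$, every token has law $F_0$ and $\Cov(f(X_j),f(X_{j+k})\mid T)\le\rho_k\Var_{F_0}(f)$ for all $f$, where $\rho_k\ge0$. Then one can take $D=\min\{M,1+2\sum_{k\ge1}\rho_k\}$. In particular, pairwise independence given $T$ yields $D=1$.
\item[(c)] Suppose that $(X_k)$ is adapted to a filtration $(\mathcal F_k)$, that $X_k$ has law $F$ and is independent of $\mathcal F_{k-1}$, and that $T$ is a stopping time. Then $F_0=F$ and one can take $D=1$.
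\end{enumerate}
\end{proposition}
\begin{proof}
Let $F_0f=0$. Part (a) follows from $(\sum_kf(X_k))^2\le T\sum_kf(X_k)^2$. For (b), expand the square given $T$. The two claims in (c) are Wald's first and second identities.
\end{proof}

\textbf{Calibration.} Our main result is the following.

\begin{theorem}[Random-length DKW inequality for arbitrary laws]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\bm X$ have length at most $M$ and design effect $D$. Then, for all $L\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\P\bigl(d_{KS}(\widehat F_0,F_0)\ge\epsilon\bigr)\le(2+\eta)\exp\left(-\frac{2L\tau\epsilon^2}{D+(\kappa+\eta)M\epsilon}\right),
\qquad \eta=C\min\Bigl\{1,\frac{M\epsilon}{D}\Bigr\}^{1/40},
\end{equation}
with $\kappa=4/3$. If the length is uninformative, this holds with $\kappa=2/3$.
\end{theorem}

The proof is in Appendix~\ref{app:theory}. The error $\eta$ does not depend on $L$, so one formula covers ordinary confidence levels and exponentially small ones. For $D=1$ we recover the small-$\epsilon$ behaviour of \eqref{eq:old} from second moments alone. Since $\min\{1,(2+\eta)e^{-x}\}\le2e^{-x/(1+\eta)}$, the prefactor may also be taken to be exactly $2$ if the exponent is divided by $1+\eta$.

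\begin{theorem}[Optimality of the constants]\label{thm:sharp}
Let $A,B,c,\delta_1>0$. Suppose that
\[
\P\bigl(d_{KS}(\widehat F_0,F_0)\ge\epsilon\bigr)\le A\exp\left(-\frac{BL\tau\epsilon^2}{D+cM\epsilon}\right)
\]
holds in the setting of Theorem~\ref{thm:main} whenever $M\epsilon/D\le\delta_1$. Then $B\le2$. If $B=2$, then $A\ge2$ and $c\ge4/3$. If the bound is required only for uninformative lengths, the same conclusions hold with $c\ge2/3$.
\end{theorem}

Section~\ref{sec:examples} proves this by computing three examples.

\textbf{Calibrated Entropy Score.} For a sequence $\bm h$ with mean $\bar h$ and maximum $h_{\max}$, the score of \cite{villani} with reference $F$ is $\mathrm{CES}_F(\bm h)=(F(\bar h)F(h_{\max}))^{1/2}$.

\begin{corollary}\label{cor:ces}
Let $\alpha\in(0,1)$ and
\[
L\ge\frac{D+(\kappa+\eta)M\epsilon}{2\tau\epsilon^2}\log\frac{2+\eta}{\alpha}.
\]
With probability at least $1-\alpha$, we have $d_{KS}(\widehat F_0,F_0)<\epsilon$ and $|\mathrm{CES}_{\widehat F_0}(\bm h)^2-\mathrm{CES}_{F_0}(\bm h)^2|\le2\epsilon$ for all $\bm h$.
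\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}. Then, as in \cite{villani}, use $|ab-a'b'|\le|a-a'|+|b-b'|$ for numbers in $[0,1]$.
\end{proof}

\textbf{Proof strategy.} The centered counting process jumps only upwards and falls at bounded speed. Second moments therefore control its falls at every scale, which lets us pass to a grid. We cut the quantile axis into short blocks and tilt the law separately on each. Under the tilt a Gaussian approximation is accurate, and convexity compares the resulting Gaussian vector with Brownian motion. The block estimates add up to a prefactor close to $1$ for each sign. The constant $4/3$ comes from an inequality that trades the skewness of a count against its correlation with the length.

\section{Extremal Examples}\label{sec:examples}

These examples prove Theorem~\ref{thm:sharp}. The last two use Cram\'er's theorem for a binomial proportion $\hat p$ with mean $p$. For fixed small $\Delta$, the probability that $\hat p$ lies beyond $p+\Delta$ is $\exp(-L\,\mathrm{kl}(p+\Delta,p)+o(L))$, where
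\begin{equation}\label{eq:kl}
\mathrm{kl}(p+\Delta,p)=\frac{\Delta^2}{2p(1-p)}\Bigl(1-\frac{(1-2p)\Delta}{3p(1-p)}+O(\Delta^2)\Bigr).
\end{equation}
In both, $p=1/(M+1)$, and the implied constants may depend on $M$.

\subsection{Repeated Tokens}

\textbf{Setup.} Let $D$ divide $M$. Draw $M/D$ independent uniform variables and repeat each $D$ times. Then $T=M$, and $D$ is a design effect.

\textbf{Results.} Here $\widehat F_0$ is the empirical CDF of $LM/D$ independent observations. Take $\epsilon=t\sqrt{D/(LM)}$ and let $L\to\infty$. Kolmogorov's limit theorem gives $2e^{-2t^2}-2e^{-8t^2}\le Ae^{-Bt^2}$. Letting $t\to\infty$ shows that $B\le2$, and that $A\ge2$ if $B=2$.

\subsection{Pairwise Independent Tokens}

\textbf{Setup.} Let $T=M\ge3$ be odd. With probability $p$, all tokens are $0$. Otherwise a uniformly chosen set of $(M-1)/2$ tokens are $0$ and the rest are $1$. The number of zeros has mean $M/2$ and variance $M/4$. By exchangeability, the tokens are pairwise independent fair bits, so $D=1$.

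\textbf{Results.} Let $\hat p$ be the fraction of all-zero sequences. Then $\widehat F_0(0)\ge\frac12+\epsilon$ exactly when $\hat p\ge p+2Mp\epsilon$. By \eqref{eq:kl}, this event has exponential rate
\[
\frac{2M\epsilon^2}{1+\frac23(M-1)\epsilon+O(\epsilon^2)}.
\]
If $B=2$, letting $\epsilon\to0$ and then $M\to\infty$ gives $c\ge2/3$. For small $\epsilon$ the rate is below $2M\epsilon^2$, so the first bound in \eqref{eq:old} fails under pairwise independence.

\subsection{Informative Lengths}

\textbf{Setup.} With probability $p$, the sequence consists of $M$ ones. Otherwise it is a single zero. Then $\tau=2M/(M+1)$ and $F_0$ is uniform on $\{0,1\}$. For $f(x)=2x-1$ we have $\E(\sum_kf(X_k))^2=M$, so $D=(M+1)/2$.

\textbf{Results.} Let $\hat p$ be the fraction of all-one sequences. Then $\widehat F_0(0)\ge\frac12+\epsilon$ exactly when $M\hat p/(1-\hat p)\le(1-2\epsilon)/(1+2\epsilon)$. Equivalently, $\hat p\le p+\Delta$ with
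\[
\Delta=-\frac{4p(1-p)\epsilon}{1+2(1-2p)\epsilon}.
\]
By \eqref{eq:kl}, the rate is
\[
8p(1-p)\epsilon^2\Bigl(1-\tfrac83(1-2p)\epsilon+O(\epsilon^2)\Bigr)=\frac{2\tau\epsilon^2}{D+\frac43(M-1)\epsilon+O(\epsilon^2)}.
\]
If $B=2$, this gives $c\ge4/3$ and completes the proof of Theorem~\ref{thm:sharp}. For large $M$ the rate is about $8\epsilon^2/M$, so the second bound in \eqref{eq:old} also fails for general laws.

\section{Related Work}

\textbf{DKW inequalities.} The i.i.d.\ inequality is due to \cite{dkw}, and its sharp form to \cite{massart}; see also \cite{reeve}. Averages of independent monotone functions are treated in \cite{kleinberg,nguyen}. Those bounds depend on the number of summands, so they count each generation as one observation. Anton and Tourky \cite{anton} use an effective sample size based on bounded differences, for which a logarithmic loss is unavoidable. Clerico et al.\ \cite{clerico} build data-dependent bands for monotone processes by betting.

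Apart from \cite{villani}, the closest work is that of Jerison \cite{jerison}, who studies the pooled CDF of the i.i.d.\ tours of a regenerative Markov chain. His band is explicit and data-dependent, and it allows unbounded lengths. Its width is of order $\log N/\sqrt N$ and grows polynomially in the inverse failure probability.

\textbf{General empirical processes.} Talagrand \cite{talagrand} obtains tail bounds with the Hoeffding exponent and the correct polynomial factor, up to constants. Bousquet's inequality \cite{bousquet} uses the variance, but it is centered at the expected supremum. In our setting this costs a factor $e^{Ct}$, where $t^2=L\tau\epsilon^2/D$. Gaussian approximation for maxima now reaches rates near $L^{-1/2}$ without covariance restrictions \cite{cckk,lopes}. The constant $\kappa$ describes a non-Gaussian effect, which changes the tail by a factor exponential in $L$ at fixed $\epsilon$.

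\textbf{Techniques.} Summing over short blocks is the method of Pickands \cite{pickands}. Local changes of measure for maxima are developed by Siegmund and Yakir \cite{siegmund}. Recovering the factor lost in the Chernoff bound is also central to \cite{talagrand}. The pointwise bound \eqref{eq:logconvex} for log-convex functions is known; see \cite{gmrs}. Our Gaussian coupling is Zaitsev's \cite{zaitsev}.

\section{Conclusion}

Pooled calibration does not need independent tokens. For small $\epsilon$, a calibration set of $L$ generations is as good as $L\tau/D$ independent observations, with Massart's constants. The worst case of the next-order term is $\frac43M\epsilon$.

\textbf{Limitations.} We have not computed $C$ or optimized the power $1/40$, so \eqref{eq:main} is not yet a numerical band. We do not know whether $2\exp(-2L\tau\epsilon^2/(D+CM\epsilon))$ is always a valid bound. Any value of $D$ below $M$ must come from knowledge of the law. When the tokens really are conditionally i.i.d., \eqref{eq:old} can be smaller than \eqref{eq:main}; Section~\ref{sec:examples} shows that some loss is forced once only second moments are known.

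\appendix
\section{Theory for Calibration}\label{app:theory}

This appendix proves Theorem~\ref{thm:main}. We may assume $\epsilon\le1$. Put $n=L\tau$ and $\delta=M\epsilon/D$. Since $D\le M$, we have $\epsilon\le\delta$. We use three published results.

\textbf{Bernstein's inequality} \cite[Theorem 2.10]{blm}. If $\chi_i\le b$ are independent and centered, with $\sum_i\E\chi_i^2\le s^2$, then $\P(\sum_i\chi_i>s\sqrt{2x}+bx/3)\le e^{-x}$ for $x>0$.

\textbf{Anderson's inequality} \cite{anderson}. If $G,G'$ are centered Gaussian vectors with $\Cov G\preceq\Cov G'$, then $\P(G\notin\mathcal K)\le\P(G'\notin\mathcal K)$ for every symmetric convex set $\mathcal K$.

\textbf{Zaitsev's coupling} (\cite[Theorem 1.1]{zaitsev}, with Strassen's theorem). Let $U$ be a sum of independent centered vectors in $\mathbb R^k$, each of Euclidean norm at most $b$. For each $r>0$, one can couple $U$ with a centered Gaussian vector $G$ of the same covariance so that
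\[
\P(|U-G|>r)\le Ck^{5/2}\exp\bigl(-r/(Ck^{5/2}b)\bigr).
\]

\subsection{Reduction to the unit interval}

Let $\pi_x$ be the uniform law on $[F_0(x-),F_0(x)]$, which is a point mass if the endpoints agree. By the randomized probability integral transform, $\int\pi_x\,dF_0(x)$ is Lebesgue measure on $[0,1]$. Define
\[
\mu=\sum_{k=1}^T\pi_{X_k},\qquad \xi(g)=\int g\,d\mu-T\int_0^1g,\qquad \xi(u)=\xi(\bm 1_{[0,u]}).
\]
For $f(x)=\pi_xg$ we have $\xi(g)=\sum_k(f(X_k)-F_0f)$. Jensen's inequality gives $\Var_{F_0}(f)\le\Var(g)$, where the last variance is under Lebesgue measure. Hence
\begin{equation}\label{eq:props}
\mu[0,1]=T,\qquad \E\mu=\tau\cdot\mathrm{Lebesgue},\qquad \E\,\xi(g)^2\le D\tau\Var(g).
\end{equation}
If the length is uninformative, we also have $\E[\xi(g)\mid T]=0$. We use no other properties of $\mu$.

For $F_0$-almost every $x'$, we have $F_0(x)<F_0(x')$ for all $x<x'$. Indeed, the exceptions lie in the null sets $\{x'>r:F_0(x')=F_0(r)\}$ with $r$ rational. For the remaining $x'$, we have $\pi_{x'}[0,F_0(x)]=\bm 1\{x'\le x\}$ for all $x$. Almost surely no token falls in a given $F_0$-null set. So, with $S=\sum_{i=1}^L\xi_i$, we have $N(\widehat F_0(x)-F_0(x))=S(F_0(x))$ for all $x$, and
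\begin{equation}\label{eq:red}
\P\bigl(d_{KS}(\widehat F_0,F_0)\ge\epsilon\bigr)\le P_*:=\P\Bigl(\sup_{[0,1]}|S|\ge\epsilon N\Bigr).
\end{equation}
For a parameter $\lambda\in(0,1/M]$, put
\[
y_i(u)=\lambda(\xi_i(u)-\epsilon T_i),\qquad Y=\sum_{i=1}^Ly_i,\qquad \Lambda(u)=\log\E e^{Y(u)},\qquad v=\lambda^2nD .
\]
Reflecting $\mu$ about $1/2$ preserves the properties above and turns $S(u)$ into $-S((1-u)-)$. Therefore $P_*$ is at most twice any bound on $\P(\sup Y\ge0)$ that is derived from these properties.

\subsection{Controlling falls}

For a process $U$ and a compact interval $I$, let $\Omega_I(U)=\sup\{U(s)-U(s'):s\le s'\text{ in }I\}$ be its largest fall.

\begin{lemma}\label{lem:fall}
Let $I\subseteq[0,1]$ have length $h$. Let $U=\sum_i\chi_i$, where the $\chi_i$ are independent right-continuous processes with centered increments. Suppose that, for $s\le s'$ in $I$,
\[
\chi_i(s)-\chi_i(s')\le\beta(s'-s),\qquad \Var\bigl(U(s)-U(s')\bigr)\le\bar v(s'-s).
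\]
Then $\P\bigl(\Omega_I(U)>C(\sqrt{\bar vhx}+\beta hx)\bigr)\le e^{-x}$ for all $x\ge1$.
\end{lemma}
\begin{proof}
Let $x_j=x+2j+2$ for $j\ge0$. For each of the $2^j$ dyadic subintervals $[s,s']$ of $I$ at level $j$, Bernstein's inequality gives
\[
U(s)-U(s')\le a_j:=\sqrt{2\bar vh2^{-j}x_j}+\beta h2^{-j}x_j/3
\]
except with probability $e^{-x_j}$. These probabilities sum to less than $e^{-x}$. An interval with dyadic endpoints splits into dyadic intervals, at most two from each level. By right-continuity, $\Omega_I(U)\le2\sum_ja_j$ outside the exceptional events.
\end{proof}

Since $y_i(s)-y_i(s')=\lambda(T_i(s'-s)-\mu_i(s,s'])$, the lemma applies to $Y$ and to $\lambda S$ with $\beta=\lambda M\le1$ and $\bar v=v$. This gives a first bound, with a polynomial prefactor.

\begin{lemma}\label{lem:crude}
If $x\ge0$ and $\Lambda\le-x$ on a compact interval $I$, then $\P(\sup_IY\ge0)\le C(1+v+x)^2e^{-x}$.
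\end{lemma}
\begin{proof}
Split $I$ into $\lceil(1+v+x)^2\rceil$ equal cells. By Lemma~\ref{lem:fall} at level $x+1$, the fall of $Y$ on a cell exceeds an absolute constant $C_1$ with probability at most $e^{-x}$. By Markov's inequality, $Y\ge-C_1$ at the right endpoint of the cell with probability at most $e^{C_1-x}$. Sum over the cells.
\end{proof}

In Lemmas~\ref{lem:couple}, \ref{lem:mgf} and~\ref{lem:block} we assume $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant, and we set
\begin{equation}\label{eq:params}
\lambda=\frac{4\epsilon}{D},\qquad H=\delta^{-1/40},\qquad K=\lceil H^{11}\rceil .
\end{equation}
Thus $H$ exceeds any prescribed absolute constant. Using $\E T^2\le M\tau$ and $\epsilon\le\delta$, we have
\begin{equation}\label{eq:scales}
\lambda M=4\delta,\qquad |y_i|\le8\delta,\qquad \lambda\epsilon n=\frac v4,\qquad \frac v8=\frac{2n\epsilon^2}{D},\qquad L\,\E(\lambda\epsilon T)^2\le v\delta^2 .
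\end{equation}

\begin{lemma}\label{lem:couple}
In Lemma~\ref{lem:fall}, suppose also that the $\chi_i$ are centered, $|\chi_i|\le16\delta$, $\beta\le1$ and $\bar vh\le H^4$. Let $s_0$ be the right endpoint of $I$, and let $s_j=s_0-jh/K$ for $0\le j\le K$. On an extension of the probability space, there is a centered Gaussian vector $(G_j)$ with the covariance of $(U(s_j))$ such that, with probability at least $1-e^{-H^4/2}$,
\begin{equation}\label{eq:good}
\max_{j\le K}|U(s_j)-G_j|\le1/H\qquad\text{and}\qquad\max_{j<K}\Omega_{[s_{j+1},s_j]}(U)\le1/H.
\end{equation}
\end{lemma}
\begin{proof}
Apply Zaitsev's coupling with $k=K+1$, $b=16\delta\sqrt k$ and $r=1/H$. Since $r/(k^{5/2}b)\ge H^6/C$, the first inequality fails with probability at most $CK^{5/2}e^{-H^6/C}$. Next apply Lemma~\ref{lem:fall} to each cell with $x=H^4$. The falls are all at most $CH^{-3/2}$, except with probability $Ke^{-H^4}$.
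\end{proof}

\subsection{The exponent at one threshold}

Let $V(u)=\Var(\lambda S(u))$ and $R(u)=v/4-V(u)$. By \eqref{eq:props}, $V(u)\le vu(1-u)$, so $R(u)\ge v(u-\frac12)^2$.

\begin{lemma}\label{lem:mgf}
For all $u\in[0,1]$,
\[
\Lambda(u)\le-\mathcal E-\frac\theta2R(u),\qquad\text{where}\quad\mathcal E=\frac v8\bigl(1-\kappa\delta-C\delta^{3/2}\bigr),\quad\theta=1-C\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Fix $u$ and write $\xi=\xi(u)$ and $y=\lambda\xi-\lambda\epsilon T$. By \eqref{eq:scales},
\[
\Lambda\le L\,\E(e^y-1)\le L\,\E\bigl[y+y^2/2+y^3/6+C\delta^2y^2\bigr],\qquad L\,\E y^2\le Cv.
\]
Also $\lambda\epsilon T\le4\delta^2$, so $|y^3-\lambda^3\xi^3|\le C\delta^2(y^2+\lambda^2\xi^2)$. It follows that
\begin{equation}\label{eq:taylor}
\Lambda\le-\frac v8-\frac R2+\Gamma+Cv\delta^2,\qquad \Gamma=-L\lambda^2\epsilon\,\E[\xi T]+\frac{L\lambda^3}6\E\xi^3 .
\end{equation}

Let $b=\max(u,1-u)$, $z=\xi/(bT)$ and $w=\xi/(bM)$. Then $|z|\le1$, and $w$ lies between $0$ and $z$. Under the size-biased expectation $\widetilde\E[\,\cdot\,]=\E[T\,\cdot\,]/\tau$ we have $\widetilde\E z=0$. Put
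\[
m_1=-\widetilde\E w,\qquad m_2=\widetilde\E[wz],\qquad m_3=\widetilde\E[w^2z],\qquad d=D/M .
\]
Substitution gives
\begin{equation}\label{eq:subst}
V=\frac{vb^2m_2}{d},\qquad \Gamma=v\delta\Bigl(bm_1+\frac{2b^3m_3}{3d}\Bigr).
\end{equation}
Since $V\le v/4$ and $b\ge1/2$, we have $|m_3|\le m_2\le d$. Since $\widetilde\E z_+=\widetilde\E z_-\le1/2$, we have $|m_1|\le1/2$.

We claim that
\begin{equation}\label{eq:trade}
6dm_1+m_3\le3d-m_2 .
\end{equation}
For any real $\nu$, the inequality $wz\ge w^2$ gives
\[
w^2z+(\nu-1)wz-\nu w\le(1-z)(-w^2-\nu w)\le(1-z)\nu^2/4 .
\]
Taking expectations, $m_3+(\nu-1)m_2+\nu m_1\le\nu^2/4$. If $d\le1/3$, choose $\nu=6d$ to get
\[
6dm_1+m_3+m_2\le9d^2+(2-6d)m_2\le2d+3d^2\le3d.
\]
If $d\ge1/3$, choose $\nu=2$ to get $6dm_1+m_3+m_2\le1+(6d-2)m_1\le3d$. This proves \eqref{eq:trade}.

If the length is uninformative, then $m_1=0$ and $m_3/d\le1$. So, for either value of $\kappa$,
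\[
6m_1+m_3/d\le\tfrac32\kappa+1-m_2/d .
\]
By \eqref{eq:subst}, $1-m_2/d=4R/v+(4b^2-1)m_2/d\le4R/v+C|u-\frac12|$. Replacing $b$ by $1/2$ in the formula for $\Gamma$ costs at most $Cv\delta|u-\frac12|$ and leaves $\frac{v\delta}{12}(6m_1+m_3/d)$. Hence
\[
\Gamma\le\frac v8\kappa\delta+\frac{\delta R}3+Cv\delta\,|u-\tfrac12| .
\]
Finally, $2v\delta|u-\frac12|\le v\delta^{3/2}+\sqrt\delta\,R$. Insert these bounds in \eqref{eq:taylor}.
\end{proof}

We take $\delta_0$ small enough that $\theta\ge1/2$ and $\mathcal E\ge0$.

\subsection{The prefactor on one block}

The next lemma needs only an upper bound on the covariance of the increments. They may be degenerate, and they may be correlated with the starting value.

\begin{lemma}\label{lem:gauss}
Let $W$ be standard Brownian motion and $0=r_0<\dots<r_K=\ell$. Let $(G_0,\dots,G_K)$ be a centered Gaussian vector with
\[
\Cov\bigl((G_j-G_0)_j\bigr)\preceq\Cov\bigl((W(r_j))_j\bigr),\qquad \rho:=\sqrt{\Var G_0}-\sqrt\ell>0 .
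\]
For any $c\in\mathbb R$, the variables $Z_j=G_j+c-\frac12\Var(G_j-G_0)$ satisfy
\[
\E\bigl[e^{-Z_0};\ \max\nolimits_jZ_j\ge0\bigr]\le\frac{\ell/2+2}{\rho\sqrt{2\pi}} .
\]
\end{lemma}
\begin{proof}
Let $\zeta=G_0/\sqrt{\Var G_0}$ and write $G_j=a_j\zeta+G_j'$, with $G'$ independent of $\zeta$. By Cauchy--Schwarz, $a_j\ge\rho$. Condition on $G'$. Then $m(\zeta)=\max_jZ_j$ is convex with slopes at least $\rho$, and $\phi=m-Z_0$ is convex in $\zeta$. If $q$ is a subgradient of $\phi$ at a point $t$, then
\begin{equation}\label{eq:logconvex}
\E_\zeta e^{\phi(\zeta)}\ge e^{\phi(t)}\,\E e^{q(\zeta-t)}=e^{\phi(t)+q^2/2-qt}\ge e^{\phi(t)-t^2/2}.
\end{equation}
Since $e^{-Z_0}=e^{\phi}e^{-m}$, this gives
\[
\E_\zeta[e^{-Z_0};\,m\ge0]\le\frac{\E_\zeta e^\phi}{\sqrt{2\pi}}\int_{\{m\ge0\}}e^{-m(t)}\,dt\le\frac{\E_\zeta e^\phi}{\rho\sqrt{2\pi}} .
\]

It remains to show that $\E e^\phi\le\ell/2+2$. Choose an independent centered Gaussian vector $(G_j'')$ such that $(G_j-G_0+G_j'')_j$ has the law of $(W(r_j))_j$. Each $\exp(G_j''-\frac12\Var G_j'')$ has mean $1$. Jensen's inequality for the maximum therefore gives
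\[
\E e^\phi\le\E\max_je^{W(r_j)-r_j/2}\le\E e^{W^*_-},\qquad\text{where }W^*_\pm=\sup_{r\le\ell}\bigl(W(r)\pm r/2\bigr).
\]
Girsanov's theorem at the hitting time of $t>0$ gives $e^t\,\P(W^*_-\ge t)=\P(W^*_+\ge t)$. Integrating, $\E e^{W^*_-}=1+\E W^*_+$. By time reversal, $\E W^*_+=\ell/2+\E W^*_-$. Finally $\E W^*_-\le1$, because $\sup_{r\ge0}(W(r)-r/2)$ is exponential with mean $1$.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose that $H^4\le v\le\delta^{-2}$. Let $I$ be a compact interval of length $h$, with $H/2\le vh\le H$, that contains a point $u$ with $R(u)\le v/H$. Put $\Lambda_I=\sup_I\Lambda$. Then
\[
\P\Bigl(\sup_IY\ge0\Bigr)\le\Bigl(1+\frac CH\Bigr)\,h\sqrt{\frac v{2\pi}}\;e^{\Lambda_I}.
\]
\end{lemma}
\begin{proof}
\emph{Tilting.} Let $s_0$ be the right endpoint of $I$ and let $d\Q=e^{Y(s_0)-\Lambda(s_0)}d\P$. Under $\Q$ the sequences remain independent, and the law of each has density in $[e^{-16\delta},e^{16\delta}]$ relative to its original law. Since $\Var\chi=\min_a\E(\chi-a)^2$, the variance of any function of one sequence changes by a factor in this range. With $\bar v=e^{16\delta}v\le2v$, we obtain
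\begin{equation}\label{eq:tiltcov}
\Var_\Q\Bigl(\lambda\sum_i\xi_i(g)\Bigr)\le\bar v\int_0^1g^2 .
\end{equation}
For $s\le s'$ we also have $\E_\Q[y_i(s')-y_i(s)]\le\lambda\,\E_\Q\mu_i(s,s']\le8\delta(s'-s)$. Thus Lemmas~\ref{lem:fall} and~\ref{lem:couple} apply under $\Q$ to $U=Y-\E_\Q Y$, with $\beta=12\delta$. Let $(G_j)$ be the resulting Gaussian vector and $\mathcal G$ the event \eqref{eq:good}.

Put $c_0=\E_\Q Y(s_0)+\Lambda_I-\Lambda(s_0)$ and $\mathcal A=\{\sup_IY\ge0\}$. Then
\begin{equation}\label{eq:change}
\P(\mathcal A)=e^{\Lambda_I}\,\E_\Q\bigl[e^{-U(s_0)-c_0};\,\mathcal A\bigr].
\end{equation}

\emph{The drift.} For $s\in I$, let $\sigma^2(s)=\Var_\Q(Y(s)-Y(s_0))\le2H$. A centered variable with $|\chi|\le32\delta$ satisfies $\log\E e^\chi\ge\frac12(1-C\delta)\E\chi^2$. Summing over the sequences,
\[
\Lambda(s)-\Lambda(s_0)=\log\E_\Q e^{Y(s)-Y(s_0)}\ge\E_\Q[Y(s)-Y(s_0)]+\tfrac12(1-C\delta)\sigma^2(s).
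\]
Hence
\begin{equation}\label{eq:drift}
Y(s)\le U(s)+c_0-\tfrac12(1-C\delta)\sigma^2(s)\qquad(s\in I).
\end{equation}

\emph{The main term.} For $s\in[s_{j+1},s_j]$, \eqref{eq:tiltcov} gives $|\sigma(s)-\sigma(s_j)|\le\sqrt{2H/K}$, so $|\sigma^2(s)-\sigma^2(s_j)|\le4H/\sqrt K$. On $\mathcal G$, \eqref{eq:drift} therefore gives
\[
Y(s)\le Z_j:=G_j+c_0+3/H-\tfrac12\sigma^2(s_j).
\]
On $\mathcal G$ we also have $-U(s_0)-c_0\le-Z_0+4/H$.

By \eqref{eq:tiltcov}, the covariance hypothesis of Lemma~\ref{lem:gauss} holds with $r_j=\bar v(s_0-s_j)$ and $\ell=\bar vh$. To bound $\rho$, write $Y(s_0)=\lambda S(u)+\lambda(S(s_0)-S(u))-\lambda\epsilon N$. The triangle inequality for standard deviations and $v\ge H^4$ give
\[
\rho\ge e^{-8\delta}\Bigl(\sqrt{v/4-v/H}-\sqrt H-\delta\sqrt v\Bigr)-\sqrt{2H}\ge\Bigl(1-\frac CH\Bigr)\frac{\sqrt v}2 .
\]
Moreover, $\ell/2+2\le(1+C/H)vh/2$. So Lemma~\ref{lem:gauss} yields
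\[
\E_\Q\bigl[e^{-U(s_0)-c_0};\,\mathcal A\cap\mathcal G\bigr]\le e^{4/H}\,\E_\Q\bigl[e^{-Z_0};\,\max\nolimits_jZ_j\ge0\bigr]\le\Bigl(1+\frac CH\Bigr)h\sqrt{\frac v{2\pi}} .
\]

\emph{The remainder.} On $\mathcal A$, \eqref{eq:drift} gives $-U(s_0)-c_0\le\Omega_I(U)$. By Lemma~\ref{lem:fall} and the smallness of $\delta$, we have $\Q(\Omega_I(U)>CH+x/4)\le e^{-x}$ for $x\ge1$. Hence $\E_\Q e^{2\Omega_I(U)}\le e^{CH}$. By Cauchy--Schwarz, $\mathcal A\setminus\mathcal G$ contributes at most $e^{CH-H^4/4}$ to the expectation in \eqref{eq:change}. This is less than $h\sqrt v/H$, because $h\sqrt v/H\ge1/(2\sqrt v)\ge H^{-40}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:red}, it suffices to bound $P_*$. In the first three cases $\delta\le\delta_0$, and we use the parameters \eqref{eq:params}.

\textbf{Case 1: $v\le H^4$.} Apply Lemma~\ref{lem:couple} to $U=\lambda S$ on $[0,1]$. On the event \eqref{eq:good}, we have $U(s_{j+1})-1/H\le U(s)\le U(s_j)+1/H$ on each cell. So $\sup|U|\le\max_j|G_j|+2/H$.

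The variables $\lambda\epsilon T_i$ are nonnegative. The Chernoff bound with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, together with \eqref{eq:scales}, gives
\[
\P(\lambda\epsilon N<v/4-1/H)\le\exp\bigl(-1/(2H^2v\delta^2)\bigr)\le e^{-H^4/2}.
\]
By \eqref{eq:props}, $\Cov G\preceq\Cov((\sqrt v\,W^\circ(s_j))_j)$, where $W^\circ$ is a Brownian bridge. Anderson's inequality and the bound $\P(\sup|W^\circ|\ge t)\le2e^{-2t^2}$ give
\[
\P\bigl(\max\nolimits_j|G_j|\ge v/4-3/H\bigr)\le2e^{-v/8+3/H}.
\]
This also holds when $v/4<3/H$, since the right side then exceeds $1$. Therefore
\[
P_*\le2e^{-v/8+3/H}+2e^{-H^4/2}\le(2+C/H)e^{-\mathcal E}.
\]

\textbf{Case 2: $H^4\le v\le\delta^{-2}$.} Split $[0,1]$ into $\lceil v/H\rceil\le v$ closed blocks of equal length $h$, so that $H/2\le vh\le H$.

On a block where $R>v/H$ throughout, Lemma~\ref{lem:mgf} gives $\Lambda\le-\mathcal E-v/(4H)$. By Lemma~\ref{lem:crude}, these blocks together contribute at most $Cv^3e^{-\mathcal E-v/(4H)}$ to $\P(\sup Y\ge0)$. This is at most $e^{-\mathcal E}/H$, since $v/H\ge v^{3/4}$.

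On the other blocks we use Lemma~\ref{lem:block}. By Lemma~\ref{lem:mgf}, $e^{\Lambda_I}\le e^{-\mathcal E}\sup_I\psi$, where $\psi(u)=e^{-\theta v(u-1/2)^2/2}$. The function $\psi$ has total variation at most $2$, and $h\sqrt v\le1/H$. Hence
\[
\sqrt{\frac v{2\pi}}\sum_Ih\sup_I\psi\le\sqrt{\frac v{2\pi}}\Bigl(\int_{\mathbb R}\psi+2h\Bigr)\le\theta^{-1/2}+h\sqrt v\le1+\frac CH .
\]
Thus $\P(\sup Y\ge0)\le(1+C/H)e^{-\mathcal E}$. By reflection, $P_*\le(2+C/H)e^{-\mathcal E}$.

\textbf{Case 3: $v\ge\delta^{-2}$.} Lemmas~\ref{lem:crude} and~\ref{lem:mgf} give $P_*\le Cv^2e^{-\mathcal E}$. Here $v\delta^{3/2}\ge v^{1/4}\ge\log(Cv^2)$, so $P_*\le e^{-\mathcal E+v\delta^{3/2}}$.

In all three cases,
\[
P_*\le\bigl(2+C\delta^{1/40}\bigr)\exp\Bigl(-\frac v8\bigl(1-\kappa\delta-C\delta^{3/2}\bigr)\Bigr)
\le\bigl(2+C\delta^{1/40}\bigr)\exp\Bigl(-\frac{v/8}{1+(\kappa+C\sqrt\delta)\delta}\Bigr).
\]
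Since $v/8=2n\epsilon^2/D$ and $D\delta=M\epsilon$, this proves \eqref{eq:main} for $\delta\le\delta_0$.

\textbf{Case 4: $\delta>\delta_0$.} Put $D'=D+10M\epsilon$, $\lambda=4\epsilon/D'$ and $x=2n\epsilon^2/D'$. Then $\lambda M\le2/5$ and $v\le8x$. Since $D\le M$ and $\epsilon\le1$,
\[
\E(\xi(u)-\epsilon T)^2\le\Bigl(\tfrac12\sqrt{D\tau}+\epsilon\sqrt{M\tau}\Bigr)^2\le\frac\tau4(D+8M\epsilon).
\]
We have $y_i\le\lambda M$, and $e^y\le1+y+y^2/(2(1-\lambda M/3))$ for $y\le\lambda M$. Also $1-\lambda M/3\ge(D+8M\epsilon)/D'$. Hence, for every $u$,
\[
\Lambda(u)\le-\lambda\epsilon n+\lambda^2nD'/8=-x .
\]
Lemma~\ref{lem:crude} gives $P_*\le C(1+x)^2e^{-x}\le Ce^{-x/2}$. Since $2D'\le D+(20+1/\delta_0)M\epsilon$, this implies \eqref{eq:main} once the absolute constant in $\eta$ is large enough. \qed

\end{document}
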